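\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Ext}{Ext}
\renewcommand{\subset}{\subseteq}

\begin{document}

\title[Martingale transport via monotone operators]{Structure of optimal
martingale transport plans via monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ghoussoub, Kim and Lim proved that, for the costs $\pm|x-y|$ on $\R^d$,
almost every fiber of a martingale supporting contact layer consists of
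extreme points of its convex hull. The known proofs regularize a dual
optimizer and then differentiate it. We give a proof that does neither.
Adding two contact inequalities produces a monotone operator, and wherever
this operator is single-valued the fiber lies on an ellipsoid. The
exceptional set is then covered by countably many Lipschitz hypersurfaces.
With one more lemma, the same inequalities remove the hypothesis of dual
attainment, which proves the extremality conjecture of Ghoussoub, Kim and Lim
in every dimension. We also give a short proof of their decomposition of a
finitely exposable set into contact layers.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

We consider one-step martingales in $\R^d$ that minimize or maximize the
mean length of their increment, given their initial and terminal laws. Let
$\mu,\nu$ be probability measures on $\R^d$ with finite first moments. Let
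$MT(\mu,\nu)$ be the set of their couplings $d\pi=d\pi_x(y)\,d\mu(x)$ for
which $\pi_x$ has barycenter $x$ for $\mu$-a.e.\ $x$, and assume that it is
nonempty. The problem is
\begin{equation}\label{MT}
\text{Minimize}\quad \int c(x,y)\,d\pi(x,y)\quad\text{over}\quad
\pi\in MT(\mu,\nu).
\end{equation}
We treat maximization of the distance as minimization for $c(x,y)=-|x-y|$.

On the line, the optimizers for $c=\pm|x-y|$ were described by
Hobson--Neuberger \cite{HN}, Hobson--Klimmek \cite{HK} and
Beiglb\"ock--Juillet \cite{BJ}: if $\mu$ has no atoms, the mass that leaves
$x$ goes to two points. Ghoussoub--Kim--Lim \cite{GKL} proposed the following
extension.

\medskip
\noindent\textbf{Conjecture 1} (\cite{GKL})\textbf{.} \emph{Let
$c=\pm|x-y|$ and $\mu\ll\mathcal L^d$, and suppose $\mu\wedge\nu=0$ if
$c=|x-y|$. Then every solution $\pi$ of \eqref{MT} satisfies}
\begin{equation}\label{ext}
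\supp\pi_x=\Ext\big(\conv(\supp\pi_x)\big)\quad\text{for $\mu$-a.e.\ }x.
\end{equation}

Their main structure theorem, \cite[Theorem 2.4]{GKL}, gives \eqref{ext} when
the dual problem is attained. It is formulated for sets of the following kind.
For $\Gamma\subset\R^d\times\R^d$, write $X_\Gamma,Y_\Gamma$ for its two
projections and $\Gamma_x=\{y:(x,y)\in\Gamma\}$ for its fibers.

\begin{definition}
Given $\alpha:X\to\R$, $\gamma:X\to\R^d$ and $\beta:Y\to\R$, put
$L_x(y)=\alpha(x)+\gamma(x)\cdot(y-x)$. The triple $(\alpha,\gamma,\beta)$ is
\emph{admissible} on $X\times Y$ if
\begin{equation}\label{adm}
\beta(y)\le c(x,y)+L_x(y)\quad\text{for all }(x,y)\in X\times Y.
\end{equation}
A set $\Gamma$ is a \emph{$c$-contact layer} if some admissible triple on
$X_\Gamma\times Y_\Gamma$ gives equality on $\Gamma$.
\end{definition}

The dual problem is to maximize $\int\beta\,d\nu-\int\alpha\,d\mu$ over Borel
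admissible triples on $\R^d\times\R^d$ with $\alpha\in L^1(\mu)$ and
$\beta\in L^1(\nu)$. For our costs it has the same value as \eqref{MT}, but it
may have no solution \cite{BHP,Zaev}.

The proof in \cite[Sections 3--5]{GKL} develops a martingale Legendre
transform in order to make $\alpha$ locally Lipschitz on an open set. It then
applies Rademacher's theorem, shows that $\gamma$ inherits directional
derivatives from $\alpha$, and differentiates \eqref{adm}. The closest work to
ours, and the simplest earlier argument we know, is that of De March
\cite[Theorem 2.2(i)]{DM1}, who treats maximization for general costs that are
subdifferentiable in $x$. He avoids differentiating $\gamma$. He shows instead
that, where $\alpha$ is differentiable, the mean $\int\nabla_xc(x,y)\,d\sigma(y)$
is the same for all finitely supported probabilities $\sigma$ on $\Gamma_x$
with barycenter $x$, and he deduces that $\nabla_xc(x,\cdot)$ is affine on
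$\Gamma_x$. This still needs the Lipschitz regularization of $\alpha$, taken
from \cite{DM2}, followed by Rademacher's theorem and a perturbation of the
barycentric weights.

We replace these three steps by the addition of two inequalities. It shows
that the set-valued map
\[
x\ \longmapsto\ \Big\{-\gamma(x)-\int\nabla_xc(x,y)\,d\sigma(y)\Big\}_\sigma
\]
is an increasing union of maps that become monotone after adding a multiple of
the identity. The triple is used as given and need not even be measurable. A
monotone map is single-valued off countably many Lipschitz hypersurfaces. This
theorem of Zaj\'\i\v cek \cite{Zaj} has a proof of a few lines, which we
include. Single-valuedness plays the same role for classical transport in
McCann \cite{Mc1}, and comparisons between two fibers are a basic tool in
\cite{BJ}. The passage from a constant mean to an affine gradient is De
March's, and he also studies the resulting equation for distance costs in
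\cite[Section 2.4]{DM1}.

Section \ref{s:main} states the results. The complete proof of the main
theorem is in Sections \ref{s:layer} and \ref{s:attained}. The last two
sections are supplements, independent of each other. Section \ref{s:general}
proves Conjecture 1, and Section \ref{s:dec} reproves the decomposition
theorem of \cite{GKL}. No result of \cite{GKL} or \cite{DM1} is used in any
proof.

\section{Main results}\label{s:main}

We keep the notation of \cite{GKL}: $V(A)$ is the affine hull of
$A\subset\R^d$, and $IC(A)$ is the interior of $\conv A$ relative to $V(A)$.

\begin{definition}
A set $\Gamma\subset\R^d\times\R^d$ is \emph{martingale supporting} if
$x\in IC(\Gamma_x)$ for all $x\in X_\Gamma$.
\end{definition}

Call a subset of $\R^d$ \emph{small} if it is covered by countably many graphs
of Lipschitz functions over hyperplanes. Small sets are Lebesgue null, and for
$d=1$ they are countable. An \emph{ellipsoid} of an affine space $V$ is a set
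$\{y\in V:|A(y)|=1\}$, where $A$ is an affine bijection from $V$ onto a
Euclidean space. Ellipsoids are compact. Since Euclidean balls are strictly
convex,
\begin{equation}\label{strict}
S=\Ext(\conv S)\quad\text{for every subset $S$ of an ellipsoid.}
\end{equation}

The following is \cite[Theorem 2.4]{GKL}, with a small exceptional set in
place of a null one.

\begin{theorem}[\textbf{Extremal structure of contact layers}]\label{t:main}
Let $c=\pm|x-y|$ and let $\Gamma$ be a martingale supporting $c$-contact
layer. For every $x\in X_\Gamma$ outside a small set, either $\Gamma_x=\{x\}$
or both of the following hold:
\begin{enumerate}
\item $\Gamma_x\setminus\{x\}$ lies on an ellipsoid of $V(\Gamma_x)$;
\item if $c=-|x-y|$, then $x\notin\Gamma_x$.
\end{enumerate}
Hence $\overline{\Gamma_x}=\Ext(\conv\overline{\Gamma_x})$ for all these $x$,
provided that $x\notin\Gamma_x$ when $c=|x-y|$.

In particular, suppose that $\mu$ vanishes on small sets (for instance
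$\mu\ll\mathcal L^d$), that $\mu\wedge\nu=0$ if $c=|x-y|$, and that the dual
problem is attained. Then every solution of \eqref{MT} satisfies \eqref{ext}.
\end{theorem}

The two provisos for $c=|x-y|$ are standing conventions in \cite{GKL}; see the
paragraph after Remark 1.2 and the proof of Lemma 4.3 there. The diagonal must
indeed be excluded.

\begin{example}
Let $d=1$, $\alpha(x)=x^2$, $\gamma(x)=x$ and $\beta(y)=y^2$. Then
$\beta(y)-L_x(y)=y(y-x)\le|x-y|$ on $(-1,1)\times[-1,1]$, with equality for
$y\in\{-1,x,1\}$. In each of these fibers the point $x$ is not extreme.
\end{example}

For absolutely continuous $\mu$, dual attainment is unnecessary.

\begin{theorem}[\textbf{Extremal structure without dual attainment}]
\label{t:general}
Conjecture 1 holds in every dimension. Under its hypotheses, for $\mu$-a.e.\
$x$, either $\pi_x=\delta_x$ or $\supp\pi_x$ lies on an ellipsoid of
$V(\supp\pi_x)$.
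\end{theorem}

This contains the subharmonic, full-dimensional and planar cases
\cite[Theorem 2.5, Corollary 2.13, Theorem 2.14]{GKL}. It also avoids the
hypothesis in \cite[Assumption 2.1(iii)]{DM1} that $\mu$ has absolutely
continuous conditional measures on the irreducible components. We know of no
earlier proof of the general case.

The other principal result of \cite{GKL} concerns arbitrary costs.

\begin{definition}
A set $\Gamma$ is \emph{$c$-finitely exposable} if all its finite subsets are
$c$-contact layers. A \emph{convex paving} of a martingale supporting set
$\Gamma$ is a family $(\Psi(x))_{x\in X_\Gamma}$ of relatively open convex
sets, any two equal or disjoint, with $IC(\Gamma_x)\subset\Psi(x)$. A convex
paving $\Phi$ is \emph{irreducible} if $\Phi(x)\subset\Psi(x)$ for every $x$
and every convex paving $\Psi$.
\end{definition}

As $x\in IC(\Gamma_x)$, this agrees with \cite[Definitions 2.6 and 2.7]{GKL}.
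The next statement combines \cite[Theorems 2.8 and 2.11]{GKL}.

\begin{theorem}[\textbf{Decomposition into contact layers}]\label{t:dec}
A martingale supporting set $\Gamma$ has a unique irreducible convex paving
$\Phi$. If $\Gamma$ is $c$-finitely exposable for some
$c:\R^d\times\R^d\to\R$, then $\Gamma\cap(C\times\R^d)$ is a $c$-contact layer
for each $C\in\Phi$.
\end{theorem}

The measurability of the resulting triples is discussed in Appendix
\ref{s:borel}.

\section{Extremal structure of a $c$-contact layer}\label{s:layer}

Let $c=\pm|x-y|$ and let $\Gamma$ be martingale supporting. For
$x\in X_\Gamma$, let $P(x)$ be the set of finitely supported probability
measures on $\Gamma_x\setminus\{x\}$ with barycenter $x$, and put
\[
M(x)=\Big\{\int\nabla_xc(x,y)\,d\sigma(y):\sigma\in P(x)\Big\},
\qquad \nabla_xc(x,y)=\pm\frac{x-y}{|x-y|}.
\]
This is a subset of the closed unit ball of the linear space $V(\Gamma_x)-x$.
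We make one exception: if $c=-|x-y|$ and $x\in\Gamma_x$, we let $M(x)$ be that
whole ball. Set
\[
\Sigma=\{x\in X_\Gamma: M(x)\text{ has at least two elements}\}.
\]

\begin{lemma}\label{l:ell}
If $x\in X_\Gamma\setminus\Sigma$ and $\Gamma_x\ne\{x\}$, then (1) and (2) of
Theorem \ref{t:main} hold.
\end{lemma}

\begin{proof}
Item (2) follows from the definition of $M(x)$. For (1), translate so that
$x=0$, and write $S=\Gamma_0\setminus\{0\}$, $V=V(\Gamma_0)$ and $u(y)=y/|y|$.
If $y\in S$, then $-ty\in\conv\Gamma_0$ for some $t>0$. So $0$ is a convex
combination of points of $\Gamma_0$ in which $y$ has positive weight. Dropping
the point $0$ and normalizing gives an element of $P(0)$ that charges $y$. In
particular $V(S)=V$. By averaging, any finite subset of $S$ lies in the
support of some $\sigma\in P(0)$.

Take an affine basis $(y_i)$ of $V$ in $S$, and let $A:V\to V$ be affine with
$A(y_i)=u(y_i)$. Write $y\in S$ as $\sum\lambda_iy_i$ with $\sum\lambda_i=1$,
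and choose $\sigma\in P(0)$ charging $y$ and all the $y_i$. For small $t>0$,
the measure $\sigma+t(\delta_y-\sum\lambda_i\delta_{y_i})$ is also in $P(0)$.
Since $0\notin\Sigma$, both measures give $u$ the same mean. Thus $u(y)=A(y)$.

The affine space $A(V)$ contains $u(S)$, and it contains $0$ because
$\int|y|\,u(y)\,d\sigma=0$. It is therefore a linear space containing $S$, so
$A(V)=V$. Hence $A$ is a bijection, and $S\subset\{|A|=1\}$.
\end{proof}

A set-valued map $T$ from a subset of $\R^d$ to $\R^d$ is \emph{monotone} if
$(q-q')\cdot(x-x')\ge0$ whenever $q\in T(x)$ and $q'\in T(x')$.

\begin{lemma}[Zaj\'\i\v cek \cite{Zaj}]\label{l:zaj}
The points at which a monotone map $T$ has at least two values form a small
set.
\end{lemma}

\begin{proof}
For distinct $a,b\in\mathbb Q^d$, let $E_{a,b}$ be the set of $x$ for which
$T(x)$ meets both balls of radius $|a-b|/4$ about $a$ and $b$. These sets
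cover the points in question. If $x,x'\in E_{a,b}$, take $q\in T(x)$ in the
ball about $b$ and $q'\in T(x')$ in the ball about $a$. Monotonicity gives
$(a-b)\cdot(x-x')\le\frac12|a-b|\,|x-x'|$, and the same holds with $x,x'$
exchanged. So $E_{a,b}$ lies on a Lipschitz graph over $(a-b)^\perp$.
\end{proof}

The next lemma takes the place of all regularity theory for the triple.

\begin{lemma}\label{l:mono}
If $\Gamma$ is a $c$-contact layer, then $\Sigma$ is small.
\end{lemma}

\begin{proof}
For $(x,y)\in\Gamma$ and $x'\in X_\Gamma$, we have
$c(x,y)+L_x(y)=\beta(y)\le c(x',y)+L_{x'}(y)$, that is,
\begin{equation}\label{two}
(L_x-L_{x'})(y)\le c(x',y)-c(x,y).
\end{equation}
Also, for $y\ne x$,
\begin{equation}\label{semi}
c(x',y)-c(x,y)\le\nabla_xc(x,y)\cdot(x'-x)+\frac{|x'-x|^2}{2|x-y|}.
\end{equation}
For $c=-|x-y|$ this follows from concavity, and for $c=|x-y|$ it is the
inequality $2|x-y|\,|x'-y|\le|x-y|^2+|x'-y|^2$. Integrate \eqref{two} and
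\eqref{semi} against $\sigma\in P(x)$. We find that each $m\in M(x)$
satisfies, for some $k\in\N$,
\begin{equation}\label{key}
(L_x-L_{x'})(x)\le m\cdot(x'-x)+k|x'-x|^2\quad\text{for all }x'\in X_\Gamma.
\end{equation}
In the exceptional case of the definition of $M(x)$, this follows from
\eqref{two} at $y=x$, whose right side is $-|x'-x|\le m\cdot(x'-x)$.

Let $M_k(x)$ be the set of $m\in M(x)$ satisfying \eqref{key}. These sets
increase to $M(x)$. Adding the inequalities for $m\in M_k(x)$ and
$m'\in M_k(x')$ gives
\[
(\gamma(x)-\gamma(x'))\cdot(x-x')\le-(m-m')\cdot(x-x')+2k|x-x'|^2.
\]
This says that $T_k(x)=2kx-\gamma(x)-M_k(x)$ is monotone. At each point of
$\Sigma$ some $T_k$ has two values, so Lemma \ref{l:zaj} applies.
\end{proof}

Lemmas \ref{l:ell} and \ref{l:mono}, with \eqref{strict} and the closedness of
ellipsoids, prove the first part of Theorem \ref{t:main}.

\section{Structure of optimal plans when the dual is attained}
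\label{s:attained}

To pass from sets to plans we use a standard observation (compare
\cite[Appendix A]{GKL}).

\begin{lemma}\label{l:conc}
Let $\pi\in MT(\mu,\nu)$ be concentrated on a Borel set $\Lambda$. There is a
martingale supporting set $\Gamma\subset\Lambda$ with $\mu(X_\Gamma)=1$ and
$\overline{\Gamma_x}=\supp\pi_x$ for all $x\in X_\Gamma$. If $\mu\wedge\nu=0$,
we can also arrange that $x\notin\Gamma_x$ for all $x$.
\end{lemma}

\begin{proof}
The diagonal has $\pi$-mass at most $(\mu\wedge\nu)(\R^d)$. Remove it from
$\Lambda$ if $\mu\wedge\nu=0$. For $\mu$-a.e.\ $x$, the measure $\pi_x$ has
barycenter $x$ and $\pi_x(\Lambda_x)=1$. For these $x$ put
$\Gamma_x=\Lambda_x\cap\supp\pi_x$, a dense subset of $\supp\pi_x$. If
$x\notin IC(\Gamma_x)$, separation gives an affine function $\ell$ with
$\ell(x)=0$ that is nonnegative and not identically zero on $\Gamma_x$. Then
$0=\ell(x)=\int\ell\,d\pi_x>0$, which is absurd.
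\end{proof}

\begin{proof}[End of the proof of Theorem \ref{t:main}]
Let $\pi$ solve \eqref{MT} and let $(\alpha,\gamma,\beta)$ attain the same
value in the dual problem. The function $s(x,y)=c(x,y)+L_x(y)-\beta(y)$ is
nonnegative. Integrating first in $y$ gives
\[
\int s\,d\pi=\int c\,d\pi+\int\alpha\,d\mu-\int\beta\,d\nu=0.
\]
So $\pi$ is concentrated on the contact layer $\Lambda=\{s=0\}$. Apply the
first part of the theorem to the set $\Gamma\subset\Lambda$ of Lemma
\ref{l:conc}.
\end{proof}

\section{Structure of general optimal plans}\label{s:general}

Without a dual optimizer, \eqref{key} holds only along a maximizing sequence,
with an error term, and the maps $T_k$ may have no limit. We use the following
volume estimate in place of Lemma \ref{l:zaj}. Its proof is a version of the
cone approximation technique of Caravenna--Daneri \cite{CD} (see also
\cite[Section 5]{BD}), and the disjointness in it is that of McCann's
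displacement interpolation \cite{Mc2}. In this section $|E|$ denotes the
Lebesgue outer measure of $E\subset\R^d$, and $B(x,r)$ is a closed ball.

\begin{lemma}\label{l:cone}
Let $F:\R^d\to(-\infty,\infty]$ be convex and lower semicontinuous, let
$\mathcal A$ be a nonempty family of affine functions, and put
$g=\inf_{L\in\mathcal A}(F+L)$. Let $B,Z$ be closed balls and $a,a'\in\R$.
Suppose that $\min_Z(F+L)\le a'$ for every $L\in\mathcal A$. Then $g$ is
Borel, and for $0<\tau<1$,
\[
\big|\{g<(1-\tau)a+\tau a'\}\cap\big((1-\tau)B+\tau Z\big)\big|
\ \ge\ (1-\tau)^d\,\big|\{g<a\}\cap B\big|.
\]
\end{lemma}

\begin{proof}
Replacing $\mathcal A$ by a countable dense subfamily does not change $g$, so
$g$ is Borel. By monotone convergence we may then assume that $\mathcal A$
consists of finitely many distinct functions $L_i$. The cells
$C_i=\{L_i<L_j\text{ for all }j\ne i\}$ cover $\R^d$ up to a null set. Let
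$z_i$ minimize $F+L_i$ on $Z$, and put
\[
W_i=(1-\tau)\big(C_i\cap\{g<a\}\cap B\big)+\tau z_i.
\]
Since $F+L_i$ is convex and equals $g$ on $C_i$, we have
$g\le F+L_i<(1-\tau)a+\tau a'$ on $W_i$.

It remains to see that the $W_i$ are disjoint. Let $i\ne j$ and $D=L_i-L_j$.
Adding the inequalities that express the minimality of $z_i$ and $z_j$ gives
$D(z_i)\le D(z_j)$. As $D<0$ on $C_i$ and $D>0$ on $C_j$, we get
$D<\tau D(z_i)$ on $W_i$ and $D>\tau D(z_j)$ on $W_j$.
\end{proof}

We also need the absence of a duality gap: for $c=\pm|x-y|$, the value of
\eqref{MT} is the supremum of $\int\beta\,d\nu-\int\alpha\,d\mu$ over
continuous admissible triples on $\R^d\times\R^d$ with $\alpha\in L^1(\mu)$,
$\beta\in L^1(\nu)$ and $\gamma$ bounded. This goes back to \cite{BHP}. In
$\R^d$ it is \cite[Theorem 2.1]{Zaev}, applied to the space of constraints
$\{\gamma(x)\cdot(y-x):\gamma\in C_b(\R^d,\R^d)\}$.

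\begin{proof}[Proof of Theorem \ref{t:general}]
Choose such triples $(\alpha_n,\gamma_n,\beta_n)$ for which the nonnegative
functions $s_n(x,y)=c(x,y)+L^n_x(y)-\beta_n(y)$ satisfy
$\int s_n\,d\pi\le2^{-n}$. Then $\pi$ is concentrated on
$\Lambda=\{s_n\to0\}$. Let $\Gamma\subset\Lambda$ be given by Lemma
\ref{l:conc}, and define $M(x)$ and $\Sigma$ as in Section \ref{s:layer}. By
Lemma \ref{l:ell} and \eqref{strict}, it suffices to prove that $|\Sigma|=0$.

\smallskip
\emph{Step 1: approximate contact inequalities.}
For $x\in\Sigma$ choose distinct $m_1(x),m_2(x)\in M(x)$. These vectors are
parallel to $V(\Gamma_x)$, and $x\in IC(\Gamma_x)$. So for some $\theta(x)>0$,
\[
b(x):=x+\theta(x)\big(m_2(x)-m_1(x)\big)\in\conv\Gamma_x.
\]
Inequality \eqref{two} holds for the functions $L^n_x$ once $s_n(x,y)$ is
added to its right side. Average it as in the proof of \eqref{key}, and also
over a convex combination of points of $\Gamma_x$ that represents $b(x)$. Only
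finitely many points of $\Gamma_x$ are involved. Hence there are $k(x)$ and
$e_n(x)\to0$ such that, for all $x'$, all $n$ and $i=1,2$,
\begin{align}
(L^n_x-L^n_{x'})(x)&\le m_i(x)\cdot(x'-x)+k(x)|x'-x|^2+e_n(x),\label{near}\\
(L^n_x-L^n_{x'})(b(x))&\le|x'-x|+e_n(x).\label{far}
\end{align}

\emph{Step 2: localization.}
Suppose that $|\Sigma|>0$, and let $\varphi=(m_1,m_2,b,k)$, a map from
$\Sigma$ to $\R^{3d+1}$. The Lebesgue density theorem holds for the outer
measure of arbitrary sets, as one sees by passing to a Borel hull. Apply it to
the preimages under $\varphi$ of a countable base. We obtain a point
$x_0\in\Sigma$ at which
\[
E=\{x\in\Sigma:|\varphi(x)-\varphi(x_0)|<\eps\}
\]
has density one, whatever $\eps>0$ is. Translate so that $x_0=0$, and write
$m_1,m_2,b$ for the values at $0$. Then $\delta:=(m_2-m_1)\cdot b>0$. Fix
$\eps$ with $(|b|+3)\eps\le\delta/4$. For small $\tau>0$ put
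\[
B_1=B(0,\tau\eps),\qquad B_2=B(\tau b,2\tau\eps),\qquad Z=B(b,\eps),
\]
so that $(1-\tau)B_1+\tau Z\subset B_2$. Both $B_i$ occupy a fixed fraction of
$B(0,\tau(|b|+2\eps))$. Hence $|E\cap B_i|/|B_i|\to1$ as $\tau\to0$.

For fixed $\tau$, the sets $\{x\in E\cap B_i:\sup_{j\ge n}e_j(x)\le\tau^2\}$
increase to $E\cap B_i$, and outer measure is continuous along increasing
unions. We can therefore choose $n=n(\tau)$ so that
\begin{equation}\label{dens}
E_i:=\{x\in E\cap B_i:e_n(x)\le\tau^2\}\quad\text{satisfies}\quad
|E_i|=(1+o(1))|B_i|,\qquad i=1,2.
\end{equation}

\emph{Step 3: comparison of the two balls.}
Put
\[
F=\sup_{x'\in E_2}(-L^n_{x'}),\qquad g=\inf_{x\in E_1}(F+L^n_x).
\]
Let $x\in E_1$ and $x'\in E_2$. Then $|x'-x-\tau b|\le3\tau\eps$. Since
$|m_1(x)|,|m_2(x')|\le1$, the choice of $\eps$ gives
\[
m_1(x)\cdot(x'-x)\le\tau(m_1\cdot b+\delta/4),\qquad
m_2(x')\cdot(x'-x)\ge\tau(m_2\cdot b-\delta/4).
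\]
Use \eqref{near} at $x$ with $i=1$, then at $x'$ with $i=2$, and finally use
\eqref{far}. With a constant $K$ independent of $\tau$, we get
\begin{align*}
g(x)&\le\sup_{w\in E_2}(L^n_x-L^n_w)(x)
 \le\tau(m_1\cdot b+\delta/4)+K\tau^2,\\
g(x')&\ge\inf_{w\in E_1}(L^n_w-L^n_{x'})(x')
 \ge\tau(m_2\cdot b-\delta/4)-K\tau^2,\\
\min_Z(F+L^n_x)&\le\sup_{w\in E_2}(L^n_x-L^n_w)(b(x))\le K\tau.
\end{align*}
Take $a=\tau(m_1\cdot b+\delta/2)$ and $a'=K\tau$, and note that
$(1-\tau)a+\tau a'=a+O(\tau^2)$. For small $\tau$, the first inequality gives
$E_1\subset\{g<a\}$. The second shows that the Borel set
\[
W=\{g<(1-\tau)a+\tau a'\}\cap B_2
\]
is disjoint from $E_2$, so $|W|=o(|B_2|)$ by \eqref{dens}. The third allows us
to apply Lemma \ref{l:cone}, which gives
\[
|W|\ge(1-\tau)^d|E_1|=(2^{-d}+o(1))|B_2|.
\]
This is a contradiction.
\end{proof}

\section{The decomposition into contact layers}\label{s:dec}

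In \cite[Section 7]{GKL} the paving is built by iterating chains of convex
sets, and bounds on dual triples are propagated along the chains before
compactness is used. We use compactness first, and then minimality of the
paving makes the chains unnecessary. Reading convex components off a limit of
convex functions is an idea of Ob{\l}\'oj--Siorpaes \cite{OS} and De
March--Touzi \cite{DMT}.

We use one fact of convex geometry \cite[Theorem 18.2]{Ro}. A convex set $K$
is partitioned by the relative interiors of its nonempty faces, and each
relatively open convex subset of $K$ lies in one piece. Write $K[x]$ for the
piece containing $x\in K$.

\begin{proof}[Proof of Theorem \ref{t:dec}]
Write $X=X_\Gamma$. For $x\in X$ let $K_x=\bigcap_\Psi\Psi(x)$, where $\Psi$
runs over all convex pavings of $\Gamma$. (The constant family $\R^d$ is one.)
The sets $K_x$ are convex, any two are equal or disjoint, and
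$IC(\Gamma_x)\subset K_x$. Hence $\Phi(x)=K_x[x]$ is a convex paving, and it
is irreducible by construction. Uniqueness is immediate from the definition.

Now let $\Gamma$ be $c$-finitely exposable. For each finite $H\subset\Gamma$,
choose functions $L^H_x,\beta^H$ that make $H$ a contact layer, and extend
them by zero for $x\notin X_H$ and $y\notin Y_H$. Fix an ultrafilter on the
set of all such $H$ that contains $\{H:p\in H\}$ for each $p\in\Gamma$. Taking
limits in $[-\infty,\infty]$ along it, define for $x,x'\in X$
\[
D_{x,x'}(z)=\lim_H\,(L^H_x-L^H_{x'})(z),\qquad
R_x=\{z\in\R^d:D_{x,x'}(z)<\infty\text{ for all }x'\in X\}.
\]
The set $R_x$ is convex, and it contains $\Gamma_x$ by \eqref{two}, which
holds for any cost. So $\Psi(x):=R_x[x]$ contains $IC(\Gamma_x)$. We claim
that
\begin{equation}\label{claim}
\Psi(x)\cap\Psi(x')\ne\emptyset\quad\Longrightarrow\quad
D_{x,x'}\text{ is finite on }\Psi(x)\ \text{ and }\ \Psi(x)=\Psi(x').
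\end{equation}
Let $z\in\Psi(x)\cap\Psi(x')$ and $w\in\Psi(x)$. By relative openness,
$z=tw+(1-t)w'$ for some $w'\in\Psi(x)$ and $0<t<1$. Thus
\[
t\,(L^H_{x'}-L^H_x)(w)=(L^H_{x'}-L^H_x)(z)+(1-t)(L^H_x-L^H_{x'})(w').
\]
As $z\in R_{x'}$ and $w'\in R_x$, this gives $D_{x',x}(w)<\infty$. Since also
$w\in R_x$, the number $D_{x,x'}(w)=-D_{x',x}(w)$ is finite. It follows that
$D_{x',x''}(w)=D_{x',x}(w)+D_{x,x''}(w)<\infty$ for all $x''\in X$. So
$\Psi(x)\subset R_{x'}$, and therefore $\Psi(x)\subset R_{x'}[z]=\Psi(x')$.
Symmetry completes the proof of \eqref{claim}.

Thus $\Psi$ is a convex paving, and $\Phi(x)\subset\Psi(x)$ for all $x$. Fix
$C=\Phi(x_0)$. For $x\in X\cap C$, \eqref{claim} shows that $D_{x,x_0}$ is
finite on $C$. Being a limit of affine functions, it is finite and affine on
$V(C)$. Extend it to an affine function $L_x$ on $\R^d$. Every fiber of
$G=\Gamma\cap(C\times\R^d)$ lies in $V(C)$. For $y\in Y_G$ put
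\[
\beta(y)=\lim_H\,(\beta^H-L^H_{x_0})(y).
\]
Subtract $L^H_{x_0}(y)$ from both sides of \eqref{adm} for $H$, and pass to
the limit. We get $\beta(y)\le c(x,y)+L_x(y)$ on $X_G\times Y_G$, with
equality on $G$. In particular $\beta$ is finite, and $G$ is a $c$-contact
layer.
\end{proof}

\appendix
\section{Measurability of the triples}\label{s:borel}

Admissible triples are defined in \cite{GKL} to be measurable. For Theorem
\ref{t:main}, dropping this requirement only weakens the hypothesis. In
Theorem \ref{t:dec} it cannot be met for arbitrary $c$, because for
$\Gamma=\{0\}\times[-1,1]$ the function $\beta-c(0,\cdot)$ must be affine. For
continuous costs it can always be met.

\begin{lemma}
If $c$ is continuous, every martingale supporting $c$-contact layer $\Gamma$
is a contact layer for a Borel triple.
\end{lemma}

\begin{proof}
Let $(\alpha,\gamma,\beta)$ be any triple for $\Gamma$. On $Y_\Gamma$ we have
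$\beta=\inf_{x\in X_\Gamma}(c(x,\cdot)+L_x)$, so $\beta$ is upper
semicontinuous. The set
\[
Q=\{(x,a,p)\in\R^d\times\R\times\R^d:
\beta(y)\le c(x,y)+a+p\cdot(y-x)\text{ for all }y\in Y_\Gamma\}
\]
is closed. The function
$\bar\alpha(x)=\inf\{a:(x,a,p)\in Q\text{ for some }p\}$ is Borel, because
each set $\{\bar\alpha<t\}$ is $\sigma$-compact.

Let $x\in X_\Gamma$ and $(x,a,p)\in Q$. The affine function
$y\mapsto a+p\cdot(y-x)-L_x(y)$ is nonnegative on $\Gamma_x$. As
$x\in IC(\Gamma_x)$, we get $a\ge\alpha(x)$, and if $a=\alpha(x)$ this
function vanishes on $\Gamma_x$. So $\alpha=\bar\alpha$ on $X_\Gamma$, and
$\gamma(x)$ may be replaced by any $p$ with $(x,\bar\alpha(x),p)\in Q$. The
set of all pairs $(x,p)$ with this last property is Borel and has closed
sections. By the Arsenin--Kunugui theorem \cite[Theorem 18.18]{Ke}, a Borel
subset of $\R^d\times\R^d$ with $\sigma$-compact sections has a Borel
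selection. This gives a Borel choice of $\gamma$.
\end{proof}

\end{document}
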